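\documentclass[twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}{Assumption}

\title{A Short Convergence Proof for an Adaptive Observer\\ for Systems Nonlinear in the Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adaptive observer of Tyukin, Steur, Nijmeijer and van Leeuwen, which finds nonlinearly entering parameters by a search with a dead zone. Their theorem assumes passivity, boundedness and Lipschitz conditions, two kinds of persistent excitation, a slow search, and a dead zone wide enough for the disturbance. It states that the parameters are recovered, up to indistinguishability, with an error that vanishes with the dead zone. Under an additional identifiability condition the state is recovered too. We give a short, self-contained proof of this theorem under the same hypotheses. The non-uniform small-gain argument at the centre of the original proof is replaced with one scalar linear differential inequality.
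\end{abstract}

\section{Introduction}

We consider the estimation of the state and parameters of an ordinary differential equation from a scalar output. For systems in adaptive observer canonical form the parameters enter linearly, and persistent excitation yields exponentially convergent estimates \cite{BG,Marino}.

Tyukin, Steur, Nijmeijer and van Leeuwen \cite{TSNL} extended this design to models with additional parameters that enter nonlinearly, with no monotonicity or invertibility requirement. Their observer moves the estimates of these parameters along a dense curve, at a speed set by the output error. Searches of this kind originate in universal adaptive control \cite{Mart,Pomet,Ilch}. The main difficulty is to show that the search stops.

The proof in \cite{TSNL} rests on a quoted exponential stability theorem and four lemmas. The longest lemma is a non-uniform small-gain result in the manner of \cite{SG}. It cuts time at the instants when the remaining search distance has shrunk by a fixed factor, and bounds the lengths of the pieces by a nested induction. The later extension \cite{TRN} repeats this induction. A different tool, forward invariant wedges, was developed in \cite{GTSN}. In \cite{GTN} it gives a sharp gain bound for a planar system, and it is noted there that the method covers a special case of the observer: one nonlinear parameter entering in matched form, a regressor independent of that parameter, no disturbance and no dead zone.

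In this paper we prove the whole theorem of \cite{TSNL} without small-gain or invariance theorems. The observation behind the proof is that the estimation error exceeds the dead zone by at most $w$, where $w$ is the remaining search distance $H$ passed through a first-order filter. For a slow search the quantity $2H-w$ cannot decay faster than exponentially. It therefore stays positive, and so does $H$. The dead zone, the disturbance, the time dependence and the dimensions of the problem all drop out of this computation. Once the search is known to stop, accuracy follows by projecting the error equation and averaging over a short interval. Beyond elementary facts about differential equations, we quote only Kronecker's theorem and Barbalat's lemma.

Several ingredients are borrowed. The time change, the choice of a remote target on the search curve, and the zero-dynamics coordinates come from \cite{TSNL}. The set $2H>w$ is the wedge of \cite[Example 1]{GTN}; what we add is the reduction of the complete observer to that planar picture. The one lemma we use is classical \cite{MN}, and we prove it by a strict Lyapunov function of the kind found in \cite{MQM,LPM}. The averaging step is Landau's interpolation argument \cite{Landau}, a version of which also appears in \cite{TSNL}.

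Section \ref{sec:not} fixes notation and Section \ref{sec:prob} lists the assumptions. The theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:disc} compares the two proofs, Section \ref{sec:ex} gives an example concerning the state estimate, and Section \ref{sec:concl} concludes. The lemma is proved in the Appendix.

\section{Notation}\label{sec:not}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\dist(\mathcal A,x)=\inf_{q\in\mathcal A}\|x-q\|$.
\item $|a|_\eps=\max\{|a|-\eps,0\}$ for $a\in\R$.
\item $\col(\cdot)$ stacks its arguments into a column.
\item $\Kc$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\Kc_\infty$ of the unbounded ones among them.
\end{itemize}

\section{Preliminaries and Problem formulation}\label{sec:prob}

\subsection{Class of systems}

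Consider a solution, defined for all $t\ge t_0$, of
\begin{equation}\label{eq:plant}
\begin{split}
\dot x&=Ax+B\varphi^T(t,\lambda,y)\theta+g(t,\lambda,y,u(t))+\xi(t),\\
y&=C^Tx .
\end{split}
\end{equation}
Here $x\in\R^n$, $B=\col(1,b)$ with $b\in\R^{n-1}$, and $C=\col(1,0,\dots,0)$. The matrix $A$ has an arbitrary first column and satisfies
\[
A\,\col(0,\zeta)=\col(\zeta,0),\qquad \zeta\in\R^{n-1}.
\]
The unknown parameters $\lambda$, $\theta$ lie in known boxes $\Omega_\lambda=\prod_{j=1}^p[\lambda_{j,\min},\lambda_{j,\max}]$ and $\Omega_\theta\subset\R^m$. The functions $\varphi$, $g$, $u$, $\xi$ are continuous, $\varphi$ and $g$ being defined for every value of the parameter in $\R^p$, and $\|\xi(t)\|\le\Delta_\xi$. From now on we abbreviate $\varphi(t,\lambda',y(t))$ and $g(t,\lambda',y(t),u(t))$ to $\varphi(t,\lambda')$ and $g(t,\lambda')$.

\begin{assume}\label{as:1}
There are $\ell\in\R^n$ and symmetric $P,Q>0$ such that $A_\ell=A+\ell C^T$ satisfies
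\[
PA_\ell+A_\ell^TP\le-Q,\qquad PB=C .
\]
\end{assume}

\begin{assume}\label{as:2}
For $\lambda',\lambda''\in\Omega_\lambda$ and $t\ge t_0$ the functions $\varphi(t,\lambda')$, $g(t,\lambda')$ are differentiable in $t$, and
\begin{gather*}
\|\varphi(t,\lambda')\|\le B_\varphi,\qquad \|\tfrac{d}{dt}\varphi(t,\lambda')\|\le M_\varphi,\\
\|g(t,\lambda')\|\le B_g,\qquad \|\tfrac{d}{dt}g(t,\lambda')\|\le M_g,\\
\|\varphi(t,\lambda')-\varphi(t,\lambda'')\|\le D_\varphi\|\lambda'-\lambda''\|,\\
\|g(t,\lambda')-g(t,\lambda'')\|\le D_g\|\lambda'-\lambda''\|,
\end{gather*}
with constants that we may take to be positive.
\end{assume}

\subsection{Indistinguishable parameters}

Let $G=(-b\ \ I_{n-1})$, so that $GB=0$, and define the matrix $\Lambda$ by $\Lambda\zeta=G\,\col(\zeta,0)$. For $\lambda'\in\R^p$, $\theta'\in\R^m$ put
\begin{gather*}
\delta(t,\lambda')=g(t,\lambda)-g(t,\lambda'),\\
\pi(t,\lambda',\theta')=\varphi^T(t,\lambda)\theta-\varphi^T(t,\lambda')\theta',
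\end{gather*}
and let $z(t,\lambda')$ solve
\begin{equation}\label{eq:z}
\dot z=\Lambda z+G\delta(t,\lambda'),\qquad z(t_0)=0 .
\end{equation}
With $\delta_1$, $z_1$ denoting first components, set
\[
\eta(t,\lambda',\theta')=\pi(t,\lambda',\theta')+\delta_1(t,\lambda')+z_1(t,\lambda').
\]
The set $\Ec=\Ec(\lambda,\theta)$ consists of the pairs $(\lambda',\theta')$ for which $\eta(\cdot,\lambda',\theta')$ is the first component of a solution of $\dot\zeta=\Lambda\zeta$ on $[t_0,\infty)$. The set $\Ec_0=\Ec_0(\lambda,\theta)$ consists of the pairs for which $B\pi+\delta=0$ for all $t\ge t_0$.\footnote{In \cite{TSNL} the term $\delta$ is printed with the opposite sign in this definition. We use only the consequence $G\delta\equiv0$, which holds for either sign.} These sets describe the parameters that cannot be told from the true ones using the output and the state, respectively. If $n=1$ then $G$, $\Lambda$, $z$ are absent and $\Ec=\Ec_0$.

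The goal is to approach $\Ec$ and, when $\Ec=\Ec_0$, to estimate $x$ as well.

\section{Main result}\label{sec:main}

\subsection{Observer definition}

The observer of \cite{TSNL} has two parts. With $\tilde y=C^T\hat x-y$ and $\gamma_\theta>0$, the first is
\begin{equation}\label{eq:Sa}
\begin{split}
\dot{\hat x}&=A\hat x+\ell\tilde y+B\varphi^T(t,\hat\lambda)\hat\theta+g(t,\hat\lambda),\\
\dot{\hat\theta}&=-\gamma_\theta\,\tilde y\,\varphi(t,\hat\lambda).
\end{split}
\end{equation}
The second performs the search. For $j=1,\dots,p$ and $\varrho_j=s_{2j-1}^2+s_{2j}^2$,
\begin{equation}\label{eq:Sw}
\begin{split}
\dot s_{2j-1}&=\gamma\sigma(|\tilde y|_\eps)\,\omega_j\,(s_{2j-1}-s_{2j}-s_{2j-1}\varrho_j),\\
\dot s_{2j}&=\gamma\sigma(|\tilde y|_\eps)\,\omega_j\,(s_{2j-1}+s_{2j}-s_{2j}\varrho_j),\\
\hat\lambda_j&=\lambda_{j,\min}+\tfrac12(\lambda_{j,\max}-\lambda_{j,\min})(s_{2j-1}+1),
\end{split}
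\end{equation}
with $\varrho_j(t_0)=1$. The numbers $\omega_j>0$ are linearly independent over the rationals. The function $\sigma$ is Lipschitz on $[0,\infty)$, $\sigma(0)=0$, and $0<\sigma(a)\le\min\{M_\sigma,D_\sigma a\}$ for $a>0$.

\subsection{Asymptotic properties of the observer}

Two excitation conditions are needed.

\begin{assume}\label{as:3}
\emph{A1)} There are $T,\mu>0$ such that, for all $t\ge t_0$ and $\lambda'\in\Omega_\lambda$,
\[
\textstyle\int_t^{t+T}\varphi(\tau,\lambda')\varphi^T(\tau,\lambda')\,d\tau\ge\mu I_m .
\]
\emph{A2)} There are $L>0$, $t_1\ge t_0$ and $\beta\in\Kc_\infty$ such that, for all $t\ge t_1$, $\lambda'\in\Omega_\lambda$ and $\theta'\in\R^m$,
\[
\max_{\tau\in[t,t+L]}|\eta(\tau,\lambda',\theta')|\ge\beta\big(\dist(\Ec,(\lambda',\theta'))\big).
\]
\end{assume}

Assumptions \ref{as:1}--\ref{as:3} are implied by Assumptions 3.1, 3.2 and 4.1 of \cite{TSNL}; we have kept only what will be used. A constant is called \emph{structural} if it depends only on $A$, $B$, $\Omega_\lambda$, $\Omega_\theta$, $\gamma_\theta$, $\omega_j$, $M_\sigma$, $D_\sigma$, $T$, $\mu$, $L$ and the data $\ell,P,Q,B_\varphi,\dots,D_g$ of Assumptions \ref{as:1}, \ref{as:2}. In particular, it does not depend on $\gamma$, $\eps$, $\Delta_\xi$, the true parameters, or the initial conditions.

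The following is the main theorem of \cite{TSNL}, with the comparison functions written out.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold for \eqref{eq:plant}. There are structural constants $\bar\gamma,K,c,c'>0$ such that, with
\[
r_1(\Delta)=K\Delta,\qquad r_2(\eps)=\beta^{-1}\big(c\sqrt{\eps+\eps^2}\,\big),
\]
every solution of \eqref{eq:Sa}, \eqref{eq:Sw} with $\gamma\in(0,\bar\gamma)$ and $\eps>r_1(\Delta_\xi)$ satisfies
\begin{equation}\label{eq:par}
\limsup_{t\to\infty}\dist\big(\Ec,(\hat\lambda(t),\hat\theta(t))\big)\le r_2(\eps).
\end{equation}
If also $\Ec=\Ec_0$, there is an $r_3\in\Kc$, independent of $\gamma$ and of the initial state of the observer, such that
\begin{equation}\label{eq:state}
\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le r_3(\eps).
\end{equation}
One can take $r_3(\eps)=c'(\eps+r_2(\eps))$ if the Lipschitz inequality for $g$ remains valid whenever $\lambda''$ is the $\lambda$-component of a point of $\Ec$.
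\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has three parts. The first bounds the error by a convolution, the second shows that the search stops, and the third estimates the accuracy at the limit.

\medskip\noindent\emph{Part 1.}
Since $\dot\varrho_j=2\gamma\sigma\omega_j\varrho_j(1-\varrho_j)$, we have $\varrho_j\equiv1$. Thus $\hat\lambda\in\Omega_\lambda$, system \eqref{eq:Sa} is linear with bounded coefficients, and solutions exist for all $t\ge t_0$. Each pair in \eqref{eq:Sw} rotates, so that
\[
\hat\lambda(t)=\bar\lambda(h(t)),\qquad h(t)=\gamma\int_{t_0}^t\sigma(|\tilde y(\tau)|_\eps)\,d\tau,
\]
where $\bar\lambda_j(h)$ is the last expression in \eqref{eq:Sw} with $\cos(\omega_jh+\vartheta_j)$ in place of $s_{2j-1}$, and $\vartheta_j$ is the initial phase. The curve $\bar\lambda$ has a structural Lipschitz constant $D_\lambda>0$. By Kronecker's theorem, every forward orbit of a linear flow on the torus with rationally independent frequencies is dense \cite{KH}. Hence
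\begin{equation}\label{eq:dense}
\bar\lambda([h_0,\infty))\ \text{is dense in }\Omega_\lambda\text{ for every }h_0 .
\end{equation}

Let $\phi(t)=\varphi(t,\hat\lambda(t))$. The error $e=\col(e_1,e_2)$, with $e_1=\hat x-x$ and $e_2=\hat\theta-\theta$, obeys
\begin{equation}\label{eq:err}
\dot e_1=A_\ell e_1+B\phi^Te_2+v,\qquad \dot e_2=-\gamma_\theta\phi\,C^Te_1,
\end{equation}
where $v=-B\pi(t,\hat\lambda,\theta)-\delta(t,\hat\lambda)-\xi$. With $D_v=D_\varphi\|B\|\max_{\theta'\in\Omega_\theta}\|\theta'\|+D_g$ we have
\begin{equation}\label{eq:v}
\|v\|\le D_v\|\hat\lambda-\lambda\|+\Delta_\xi .
\end{equation}

\begin{lem}\label{lem:exp}
Let Assumption \ref{as:1} hold. Let $\phi$ be bounded by $M$ and Lipschitz with constant $M$, and let $\int_t^{t+T}\phi\phi^Td\tau\ge\mu_0I_m$ for some $\mu_0>0$ and all $t\ge t_0$. Then solutions of \eqref{eq:err} with $v=0$ satisfy
\[
\|e(t)\|\le D\ex^{-\rho(t-\tau)}\|e(\tau)\|,\qquad t\ge\tau\ge t_0,
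\]
where $D,\rho>0$ depend on $\phi$ only through $M$, $T$, $\mu_0$.
\end{lem}

The proof is in the Appendix. To apply the lemma, let
\[
\gamma\le\gamma^*=\mu/(2B_\varphi D_\varphi D_\lambda M_\sigma T^2).
\]
As $\|\dot{\hat\lambda}\|\le\gamma^*D_\lambda M_\sigma$, the function $\phi$ has a structural bound and a structural Lipschitz constant. For a unit vector $a$ and $\tau\ge t$, the squares of $a^T\phi(\tau)$ and $a^T\varphi(\tau,\hat\lambda(t))$ differ by at most $2B_\varphi D_\varphi\gamma^*D_\lambda M_\sigma(\tau-t)$. The integral of this bound over $[t,t+T]$ is $\mu/2$, so A1 lets us take $\mu_0=\mu/2$. Thus $D$, $\rho$ are structural. With $K=D/\rho$, variation of constants gives
\begin{equation}\label{eq:conv}
\begin{split}
\|e(t)\|\le{}&D\ex^{-\rho(t-t_0)}\|e(t_0)\|\\
&+\rho\int_{t_0}^t\ex^{-\rho(t-\tau)}K\|v(\tau)\|\,d\tau .
\end{split}
\end{equation}

\medskip\noindent\emph{Part 2.}
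Define
\begin{equation}\label{eq:gbar}
\bar\gamma=\min\Big\{\gamma^*,\ \frac{\rho}{4KD_vD_\lambda D_\sigma}\Big\},
\end{equation}
and let $0<\gamma<\bar\gamma$, $\eps>K\Delta_\xi$. By \eqref{eq:dense} there are arbitrarily large $h^*$ with
\begin{equation}\label{eq:target}
K\big(D_v\|\bar\lambda(h^*)-\lambda\|+\Delta_\xi\big)\le\eps .
\end{equation}
Introduce the scaled distance to $h^*$ and its filtered copy:
\begin{gather*}
H(t)=KD_vD_\lambda\,(h^*-h(t)),\\
\dot w=\rho(H-w),\qquad w(t_0)=D\|e(t_0)\| .
\end{gather*}
Fix $h^*$ so large that $2H(t_0)>w(t_0)$. We claim that $H$ never vanishes.

Suppose that $t^*$ is its first zero. On $[t_0,t^*]$ we have $H\ge0$, hence $w\ge0$. Moreover, \eqref{eq:v} and \eqref{eq:target} give $K\|v\|\le\eps+H$ there, and \eqref{eq:conv} becomes
\[
\|e\|\le\eps+w .
\]
Therefore $|\tilde y|_\eps\le w$, and $\dot H\ge-\rho w/4$ by \eqref{eq:gbar}. Consequently
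\begin{equation}\label{eq:key}
\frac{d}{dt}(2H-w)\ge-\frac\rho2w-\rho(H-w)=-\frac\rho2(2H-w).
\end{equation}
It follows that $2H(t^*)>w(t^*)\ge0$, a contradiction.

So the nondecreasing function $h$ stays below $h^*$ and converges, and $\hat\lambda(t)$ tends to some $\lambda^*\in\Omega_\lambda$. By \eqref{eq:v} and \eqref{eq:conv}, $e$ is bounded, and by \eqref{eq:err} so is $\dot e$. The function $\sigma(|\tilde y|_\eps)$ is thus uniformly continuous and integrable, so it tends to zero (Barbalat's lemma \cite[Lemma 8.2]{Khalil}). Since $\tilde y$ is bounded and $\sigma$ is continuous and positive on $(0,\infty)$,
\begin{equation}\label{eq:y}
\limsup_{t\to\infty}|\tilde y(t)|\le\eps .
\end{equation}

\medskip\noindent\emph{Part 3.}
Write $f=O(a)$ if $\|f\|$ is at most a structural multiple of $a$ at all sufficiently large times. The threshold time may depend on the solution, so anything that tends to zero is $O(\eps)$. From $\Delta_\xi<\eps/K$, \eqref{eq:y}, \eqref{eq:Sa}, \eqref{eq:v} and \eqref{eq:conv},
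\[
\xi,\ \tilde y,\ \dot{\hat\theta}=O(\eps),\qquad \hat\theta=O(1+\eps).
\]

We first note that $\Lambda$ is Hurwitz. If $\dot\zeta=\Lambda\zeta$ then $q=\col(0,\zeta)$ satisfies $\dot q=A_\ell q-B\zeta_1$. Since $q^TPB=q^TC=0$, we get $\frac{d}{dt}q^TPq\le-q^TQq$. In particular, $z=z(t,\lambda^*)$ and $\dot z$ are bounded by structural constants.

Now split $e_1=B\tilde y+\col(0,\zeta)$, where $\zeta=Ge_1$. Replacing $\hat\lambda$ by its limit in \eqref{eq:err}, we obtain
\[
\dot e_1=\col(\zeta,0)-B\pi(t,\lambda^*,\hat\theta)-\delta(t,\lambda^*)+O(\eps).
\]
Multiply this by $G$ and add \eqref{eq:z}. The result is $\frac{d}{dt}(\zeta+z)=\Lambda(\zeta+z)+O(\eps)$, whence
\begin{equation}\label{eq:zeta}
\zeta=-z+O(\eps).
\end{equation}
Multiplying by $C^T$ instead, and using \eqref{eq:zeta}, gives
\begin{equation}\label{eq:eta}
\dot{\tilde y}=-\eta(t,\lambda^*,\hat\theta(t))+O(\eps).
\end{equation}

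Fix a large $t$ and let $f(\tau)=\eta(\tau,\lambda^*,\hat\theta(t))$ on $[t,t+L+1]$. On this interval $\hat\theta$ changes by $O(\eps)$, so $f=-\dot{\tilde y}+O(\eps)$ by \eqref{eq:eta}. Also $\dot f=O(1+\eps)$ by Assumption \ref{as:2}. For $\tau\in[t,t+L]$ and $0<r\le1$ we therefore have
\[
|f(\tau)|\le\Big|\frac1r\int_\tau^{\tau+r}\!\!f\,\Big|+r\sup|\dot f|
=O\Big(\frac\eps r+(1+\eps)r\Big).
\]
The choice $r=\sqrt{\eps/(1+\eps)}$ gives $|f(\tau)|\le c\sqrt{\eps+\eps^2}$ with $c$ structural. By A2,
\begin{equation}\label{eq:dist}
\dist\big(\Ec,(\lambda^*,\hat\theta(t))\big)\le r_2(\eps)
\end{equation}
for all large $t$. As $\hat\lambda(t)\to\lambda^*$, this proves \eqref{eq:par}.

Finally, let $\Ec=\Ec_0$ and put $F(\lambda')=\sup_{t\ge t_0}\|G\delta(t,\lambda')\|$. By \eqref{eq:zeta} and \eqref{eq:z},
\begin{equation}\label{eq:F}
e_1=O\big(\eps+F(\lambda^*)\big).
\end{equation}
Since $GB=0$, the $\lambda$-component of any point of $\Ec_0$ lies in $Z=\{\lambda'\in\R^p:F(\lambda')=0\}$. If the Lipschitz inequality for $g$ holds at these components, then \eqref{eq:dist} gives $F(\lambda^*)\le\|G\|D_g\,r_2(\eps)$, and we obtain the explicit $r_3$.

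In general, $Z$ is closed because $g$ is continuous, and $F$ is Lipschitz on the compact set $\Omega_\lambda$. So the bounded nondecreasing function
\[
\bar F(r)=\max\{F(\lambda'):\lambda'\in\Omega_\lambda,\ \dist(Z,\lambda')\le r\}
\]
tends to $0$ as $r\to0$. It is therefore majorized by a function of class $\Kc$, for instance $r+\int_1^2\bar F(ra)\,da$. By \eqref{eq:dist} we have $F(\lambda^*)\le\bar F(r_2(\eps))$, and \eqref{eq:state} follows from \eqref{eq:F}. \hfill$\square$

\section{Discussion}\label{sec:disc}

\subsection{Why no induction is needed}

Estimate \eqref{eq:conv} also occurs in \cite{TSNL}, where $\|v(\tau)\|$ is then replaced by its supremum over the past. That step discards the fact that old values of $H$ are forgotten exponentially. The fact has to be recovered by restarting the estimate at a sequence of times and summing the resulting series. The variable $w$ retains it, and \eqref{eq:key} takes the place of the entire induction.

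Passing to the limit $\lambda^*$ before inverting the error equation shortens the last part as well. The two inversion lemmas of \cite{TSNL}, and the sampling of $\hat\theta$ along a sequence of times, reduce to \eqref{eq:zeta}, \eqref{eq:eta} and one average.

\subsection{The constants}

For the same $D\ge1$ and $\rho$, the shorter argument loses nothing in Part 2. The dead zone required in \cite{TSNL} is at least $1+D$ times $K\Delta_\xi$. The factor $1/4$ in \eqref{eq:gbar} appears there as
\[
\frac{\kappa-1}{\kappa\,\ln(D\kappa/d)\,\big(1+\kappa D/(1-d)\big)},\qquad 0<d<1<\kappa .
\]
Because $\ln(D\kappa/d)\ge1-d/\kappa$, this is at most $(\kappa-1)(1-d)/(\kappa-d)^2\le1/4$. The constant $1/4$ is that of critical damping for the planar system $\dot w=\rho(H-w)$, $\dot H=-\rho w/4$, as observed in \cite{GTN}.

\section{Example}\label{sec:ex}

The last step in \cite{TSNL} applies the Lipschitz bounds at a nearest point of $\Ec_0$, although they are assumed only in $\Omega_\lambda$. Where this is legitimate, Theorem \ref{thm:main} gives an explicit $r_3$. Otherwise our $r_3$ depends, through $\bar F$, on $g$ outside $\Omega_\lambda$. The following example, which is not needed for the proof, shows that such dependence is unavoidable.

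Take the matrices of the first simulation example of \cite{TSNL},
\[
A=\begin{pmatrix}-2&1\\-1&0\end{pmatrix},\quad B=\begin{pmatrix}1\\1\end{pmatrix},\quad \ell=0,
\]
which satisfy Assumption \ref{as:1}. Let $t_0=0$, $\varphi=1$, $\xi=0$, $\Omega_\lambda=[0,1]$ and $\lambda=0$. For $\alpha\in(0,1)$ put $\chi(\lambda')=\dist((1+\alpha)\Z,\lambda')$. Let $\psi$ be continuous, equal to $\lambda'$ on $[0,1]$, and zero outside $[0,1+\alpha]$. Define
\[
g(t,\lambda')=\chi(\lambda')B\sin t+\psi(\lambda')\,\col(-\sin t,\cos t).
\]
Then $z=-\psi(\lambda')\sin t$ and $\eta=\theta-\theta'-\chi(\lambda')\sin t$. Hence $\Ec=\Ec_0=(1+\alpha)\Z\times\{\theta\}$. All the assumptions hold with constants independent of $\alpha$, and with $L=2\pi$, $\beta(r)=r$.

Start the observer at $\hat\lambda=1$, $e=0$. While $\hat\lambda=1$, the error is $\col(0,\sin t,0)+\alpha e'(t)$, where $e'$ is the response of \eqref{eq:err} to $v=B\sin t$ from rest. This response is bounded by a constant $k$ independent of $\alpha$. With $\eps=k\alpha$ the output error never leaves the dead zone, the search never starts, and
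\[
\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\ge1-\eps .
\]
Letting $\alpha\to0$ shows that no $r_3\in\Kc$ is determined by the structural data and $\beta$ alone.

\section{Conclusion}\label{sec:concl}

We proved the main theorem of \cite{TSNL}, under its original hypotheses, using one Lyapunov function, one scalar differential inequality and one averaging estimate. The search curve enters only through its Lipschitz constant and the density property \eqref{eq:dense}. We have not treated the extensions in \cite{TSNL} to filtered transformations and to measurement noise.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
By Assumption \ref{as:1}, the function $V=e_1^TPe_1+\|e_2\|^2/\gamma_\theta$ satisfies $\dot V\le-e_1^TQe_1$. To obtain decay in $e_2$, introduce
\begin{gather*}
R(t)=\int_t^\infty\ex^{t-\tau}\phi(\tau)\phi^T(\tau)\,d\tau,\\
U=e_2^TRe_2+(C^Te_1)\,\phi^Te_2 .
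\end{gather*}
Then $\dot R=R-\phi\phi^T$ and $\nu I_m\le R\le M^2I_m$, where $\nu=\mu_0\ex^{-T}$. In particular, $|U|\le(M^2+M)\|e\|^2$. The function $U$ is locally Lipschitz in $t$. Since $C^TB=1$, the two terms $\mp(\phi^Te_2)^2$ in its derivative cancel, and almost everywhere
\[
\begin{split}
\dot U={}&e_2^TRe_2+2e_2^TR\dot e_2+(C^TA_\ell e_1)\,\phi^Te_2\\
&+(C^Te_1)(\dot\phi^Te_2+\phi^T\dot e_2).
\end{split}
\]
As $\|\dot e_2\|\le\gamma_\theta M\|e_1\|$, all terms after the first are together at most $k\|e_1\|\|e\|$ in absolute value, where $k$ depends only on $M$, $\gamma_\theta$, $A_\ell$. With $k'=\nu+k^2/(2\nu)$ this gives
\[
\dot U\ge\nu\|e_2\|^2-k\|e_1\|\|e\|\ge\tfrac\nu2\|e\|^2-k'\|e_1\|^2 .
\]
Choose $N$ so large that $NQ\ge k'I_n$ and $NV\ge(1+M^2+M)\|e\|^2$. Then $W=NV-U$ satisfies
\[
\|e\|^2\le W\le D^2\|e\|^2,\qquad \dot W\le-\tfrac\nu2\|e\|^2,
\]
with $D$ determined by $N$, $P$, $\gamma_\theta$, $M$. The lemma follows with $\rho=\nu/(4D^2)$.
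\end{proof}

\end{document}
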